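# Monotonicity of Sub-network Laplace Approximations: A Proof by Expanding One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-network Laplace approximations make uncertainty quantification affordable by treating only some of a network's parameters as random. Raha, Khare and Patra (2026) proved that the idealized predictive variance of such an approximation is nondecreasing in the retained set, and hence never exceeds that of the full Laplace posterior. Their proof uses a partitioned inverse, trace identities, matrix square roots and a limiting argument. We prove the theorem in full generality by expanding a single nonnegative quadratic form. The calculation is the classical energy identity of the Ritz–Galerkin method, applied at each test input. It also identifies the cases of equality, and it covers finite samples and classification without change.

## 1 Introduction

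Decisions based on a neural network depend on its reported uncertainty, so it matters whether a computational shortcut makes that uncertainty too large or too small. The linearized Laplace approximation (MacKay, 1992; Foong et al., 2019) obtains predictive variances from a precision matrix with one row per parameter. Since this matrix is usually too large to invert, *sub-network Laplace* methods (Daxberger et al., 2021) keep only the principal submatrix on a set $S$ of parameters.

Raha, Khare and Patra (2026), hereafter RKP, assess the choice of $S$ through its *idealized predictive variance* $IPV(S)$. Their main result, Theorem 1 of their paper, states that $IPV(S)\le IPV(S')$ whenever $S\subseteq S'$. It applies to every selection rule, and it underlies their comparisons between particular rules.

Closely related inequalities are known. Faller and Martin (2026) study Laplace approximations on general subspaces, and their trace criterion rests on the subspace predictive variance being at most the full one. In matrix analysis, the inverse of a principal submatrix of a positive definite matrix is dominated by the corresponding submatrix of the inverse (Horn and Johnson, 2013, Section 7.7). Quoting an inequality of this kind would only move the work elsewhere.

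We give a proof that quotes nothing and needs only the definitions of an inverse and of positive definiteness. The idea comes from numerical analysis. For a Ritz–Galerkin approximation, the energy lost by restricting to a subspace equals the energy of the error (Strang and Fix, 1973, Chapter 1). That identity is classical and we claim no credit for it. Our contribution is to recognize $IPV$ as an average of such energies, which reduces the theorem to one expansion (Theorem 1) and determines when it is strict (Proposition 1). As a supplement, the same expansion yields the deterministic content of RKP's two comparison theorems (Theorem 2). Their asymptotic optimality statement needs a stronger separation assumption than the printed one, as we show by example.

Section 2 fixes notation, Section 3 explains the approach, and Section 4 states the results. Proofs are in the appendix, and Appendix A.1 alone is the complete proof of the main theorem.

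## 2 Setup

Let $f_\theta(x)$ be a network with parameter $\theta\in\mathbb R^p$, fitted to $N$ observations whose inputs $x_n$ are drawn independently from $F_{in}$. The noise is Gaussian with variance $\sigma_0^2>0$, and the prior precision $V$ is diagonal with positive diagonal entries. Index sets used as subscripts denote subvectors and principal submatrices.

### 2.1 Linearized Laplace Approximation

Write $g(x)$ for $\nabla_\theta f_\theta(x)$ evaluated at the MAP estimate. The Gauss–Newton precision and the sub-network predictive variance at a test input $x^*$ are

$$
\Omega=\frac1{\sigma_0^2}\sum_{n=1}^N g(x_n)g(x_n)^\top+V,
\qquad
PV(S)=g_S(x^*)^\top(\Omega_{S,S})^{-1}g_S(x^*).
$$

### 2.2 Idealized Predictive Variance

RKP replace $g$ by the gradient $\bar g$ at the limiting parameter value. They replace the empirical second moment by $\Lambda=E_{x\sim F_{in}}[\bar g(x)\bar g(x)^\top]$, which is finite but may be singular. This gives

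$$
IPV(S)=\frac{\sigma_0^2}{N}\,E_{x^*\sim F_{in}}\left[\bar g_S(x^*)^\top\Big(\Lambda_{S,S}+\frac{\sigma_0^2}{N}V_{S,S}\Big)^{-1}\bar g_S(x^*)\right],
$$

with $IPV(\emptyset)=0$. Set $IPV_{full}=IPV(\{1,\dots,p\})$ and $\mathrm{Dis}(S)=|IPV_{full}-IPV(S)|$. Moving the constant inside the inverse, the definition reads

$$
IPV(S)=E\big[z_S^\top (M_{S,S})^{-1}z_S\big],
\qquad z=\bar g(x^*),\qquad M=\frac{N}{\sigma_0^2}\Lambda+V. \tag{1}
$$

The matrix $M$ is symmetric positive definite, since $\Lambda\succeq0$ and $V\succ0$. In particular, each $M_{S,S}$ is invertible.

## 3 Proposed Approach

**Comparing solutions.** The quantity averaged in (1) is $z^\top u$, where $u$ solves the equations $Mu=z$ on the coordinates in $S$ and is zero elsewhere. Let $u'$ be the corresponding vector for a larger set $S'$. We keep the test input fixed and expand $(u'-u)^\top M(u'-u)$. The two linear systems evaluate every term, so no formula relating the two inverse matrices is needed.

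**Complexity of the argument.** RKP average first, which turns (1) into a trace. They expand a partitioned inverse by its Schur complement and regroup the traces. This leaves them to prove that

$$
C-2B^\top\tilde A^{-1}B+B^\top\tilde A^{-1}A\tilde A^{-1}B\succeq0,
$$

where $A,B,C$ are the blocks of $\Lambda_{S',S'}$ and $\tilde A=A+\sigma_0^2V_{S,S}/N$. Because $A$ may be singular, they perturb it, factor using matrix square roots, invoke a second Schur complement and pass to a limit. None of these steps occurs below. With the test input fixed, $\Lambda$ appears only inside $M$, so its rank is irrelevant.

One could also assemble a proof from the standard derivations of the inequalities in Section 1. These use block inversion, or whitening by $M^{1/2}$ followed by an orthogonal projection, or the formula $z^\top M^{-1}z=\max_a(2a^\top z-a^\top Ma)$ (Boyd and Vandenberghe, 2004, Section 3.3). The last is nearest to our argument. It completes a square for a general vector and then compares two maxima, whereas we need the square at only one vector and no optimization.

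## 4 Theoretical Results and Guarantees

Our first result is Theorem 1 of RKP, with no added hypotheses.

**Theorem 1.** *For all $S\subseteq S'\subseteq\{1,\dots,p\}$,*

$$
IPV(S)\le IPV(S')\le IPV_{full}
\qquad\text{and}\qquad
\mathrm{Dis}(S)\ge \mathrm{Dis}(S').
$$

The proof is in Appendix A.1. Appendix A.2 shows that it applies unchanged to $PV$ and to RKP's classification metric. Since the proof computes the increment exactly, it also settles the case of equality (Appendix A.3).

**Proposition 1.** *For $S\subseteq S'$, we have $IPV(S)=IPV(S')$ if and only if $\Lambda_{jj}=0$ for every $j\in S'\setminus S$.*

Thus omitting any parameter whose gradient is not almost surely zero causes strict underestimation.

We next consider selection rules. Nothing that follows is needed for Theorem 1. Fix $1\le k\le p$, and let $d_1\ge\dots\ge d_p$ be the diagonal entries of $\Lambda$ in sorted order. Call a set of $k$ indices a *top set* if its diagonal entries are $d_1,\dots,d_k$, and a *bottom set* if they are $d_{p-k+1},\dots,d_p$.

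**Theorem 2.** *Let $V=cI_p$ with $c>0$. Let $S^+$ be a top set, $S^-$ a bottom set, and $S$ any set of size $k$.*

*(a) If the off-diagonal entries of $\Lambda$ are all equal, then $\mathrm{Dis}(S^+)\le\mathrm{Dis}(S)\le\mathrm{Dis}(S^-)$.*

*(b) Suppose $0<\epsilon<1$ and $\sum_{j\ne i}|\Lambda_{ij}|\le\epsilon\Lambda_{ii}$ for all $i$. If $(1+\epsilon)\max_{i\in S}\Lambda_{ii}\le(1-\epsilon)d_k$, then $\mathrm{Dis}(S^+)\le\mathrm{Dis}(S)$.*

The proof is in Appendix A.4. Part (a) covers the class in RKP's Theorem 2, which consists of sums of a diagonal and a permutation-invariant matrix. Part (b) gives both comparisons in their Theorem 3, whose proof also takes $V=cI_p$. For these, choose $S=S^-$ or $S$ disjoint from $S^+$.

In practice the diagonal of $\Lambda$ is estimated by $\tilde g_i=N^{-1}\sum_n g_i(x_n)^2$. RKP's *Gradient-Laplace* rule keeps the $k$ largest scores, and the *Subnet Diagonal* rule keeps the $k$ smallest. To apply Theorem 2, one must know that these rules return a top set and a bottom set. Appendix A.5 proves this under explicit assumptions and explains why a gap of order $\sqrt{\log p/N}$ does not suffice.

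## A Proofs of the Theoretical Results

### A.1 Proof of Theorem 1

With $M$ and $z$ as in (1), extend $(M_{S,S})^{-1}z_S$ and $(M_{S',S'})^{-1}z_{S'}$ by zeros to vectors $u,u'\in\mathbb R^p$. Then $Mu$ agrees with $z$ on $S$, and $Mu'$ agrees with $z$ on $S'$. Since $u$ vanishes outside $S$, and both vectors vanish outside $S'$,

$$
0\le(u'-u)^\top M(u'-u)
=\underbrace{u'^\top Mu'}_{z^\top u'}-2\,\underbrace{u^\top Mu'}_{z^\top u}+\underbrace{u^\top Mu}_{z^\top u}
=z^\top u'-z^\top u. \tag{2}
$$

By (1), the right side has expectation $IPV(S')-IPV(S)$, so $IPV(S)\le IPV(S')$. Applying this to $S'\subseteq\{1,\dots,p\}$ gives $IPV(S')\le IPV_{full}$. Hence $\mathrm{Dis}(S)-\mathrm{Dis}(S')=IPV(S')-IPV(S)\ge0$. $\square$

### A.2 Finite-Sample and Classification Extensions

Display (2) holds for any symmetric positive definite $M$ and any vector $z$. Taking $M=\Omega$ and $z=g(x^*)$ gives $PV(S)\le PV(S')$ for every training set and every test input, even if the sets $S\subseteq S'$ depend on the data.

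For binary classification, let $w(x)$ be the Bernoulli variance at the limiting parameter, and put $\Lambda^C=E[w(x)\bar g(x)\bar g(x)^\top]$. RKP's metric $IPV_C(S)$ is the expectation in (1) with

$$
M=N\Lambda^C+V,\qquad z=\sqrt{w(x^*)}\,\bar g(x^*).
$$

Averaging (2) therefore gives $IPV_C(S)\le IPV_C(S')$.

### A.3 Proof of Proposition 1

Discard the coordinates outside $S'$, so that $u'=M^{-1}z$. By (2), equality holds exactly when $u=u'$ almost surely.

Suppose this is so. Fix $j\notin S$ and put $a=M^{-1}e_j$, where $e_j$ is the $j$th standard basis vector. Then $z^\top a=u'_j=0$ almost surely, so $\Lambda a=E[z\,z^\top a]=0$. Thus $e_j=Ma=Va$, which gives $a=e_j/V_{jj}$. Hence $\Lambda e_j=0$, and in particular $\Lambda_{jj}=0$.

Conversely, suppose $\Lambda_{jj}=0$ for all $j\notin S$. For each such $j$, we have $z_j=0$ almost surely, so row $j$ of $M$ is $V_{jj}e_j^\top$ and $(Mu)_j=0=z_j$. Thus $Mu=z$ in every coordinate, and $u=u'$ almost surely. $\square$

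### A.4 Proof of Theorem 2

Like RKP, we compare principal submatrices in the Loewner order. Let $A\succeq B\succ0$ be $k\times k$ matrices. For $b\in\mathbb R^k$, put $u=A^{-1}b$ and $u'=B^{-1}b$. Since $u^\top Bu\le u^\top Au=b^\top u$,

$$
0\le(u'-u)^\top B(u'-u)=b^\top u'-2b^\top u+u^\top Bu\le b^\top B^{-1}b-b^\top A^{-1}b.
$$

Summing over the standard basis gives $\operatorname{tr}A^{-1}\le\operatorname{tr}B^{-1}$. For $V=cI_p$ and $|S|=k$, definition (1) gives

$$
IPV(S)=\operatorname{tr}\big[(M_{S,S})^{-1}\Lambda_{S,S}\big]=\frac{\sigma_0^2}{N}\Big(k-c\operatorname{tr}\big[(M_{S,S})^{-1}\big]\Big).
$$

Together with Theorem 1, this shows that for sets $S,T$ of size $k$, each listed in any order,

$$
\Lambda_{T,T}\succeq\Lambda_{S,S}\quad\Longrightarrow\quad \mathrm{Dis}(T)\le\mathrm{Dis}(S). \tag{3}
$$

For (a), list each set in decreasing order of $\Lambda_{ii}$. Then $\Lambda_{S^+,S^+}-\Lambda_{S,S}$ and $\Lambda_{S,S}-\Lambda_{S^-,S^-}$ are diagonal with nonnegative entries, and (3) applies.

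For (b), the bound $2|a_ia_j|\le a_i^2+a_j^2$ gives $\big|\sum_{i\ne j}\Lambda_{ij}a_ia_j\big|\le\epsilon\sum_i\Lambda_{ii}a_i^2$ for every $a\in\mathbb R^p$. Hence

$$
\Lambda_{S^+,S^+}\succeq(1-\epsilon)d_kI_k\succeq(1+\epsilon)\big(\max_{i\in S}\Lambda_{ii}\big)I_k\succeq\Lambda_{S,S},
$$

and (3) applies again. $\square$

### A.5 Selection from Estimated Scores

As in RKP, $p$, $k$ and $\Lambda$ may vary with $N$. Their Theorem 2 asserts that, with probability tending to one, Gradient-Laplace minimizes $\mathrm{Dis}$ and Subnet Diagonal maximizes it. Its separation assumption (A6) asks for a gap of at least $\sqrt{\log p/N}$ below $d_k$.

**Such a gap is insufficient.** Take $p=2$, $k=1$, $\sigma_0=1$, $V=I_2$ and $f_\theta(x)=\theta^\top x$. Let the responses be pure noise, and let $x\sim\mathcal N(0,\Lambda)$ with $\Lambda=\operatorname{diag}(1+N^{-1/2},1)$. The MAP estimate tends to zero, $g(x)=\bar g(x)=x$ is Gaussian, and the gap exceeds $\sqrt{\log 2/N}$. So the hypotheses of that theorem hold.

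Since $IPV(\{i\})=\Lambda_{ii}/(N\Lambda_{ii}+1)$, the set $\{1\}$ is strictly better than $\{2\}$. By the central limit theorem, however, $\sqrt N(\tilde g_1-\tilde g_2)$ converges in law to $\mathcal N(1,4)$. Gradient-Laplace therefore selects $\{2\}$ with probability tending to $\Phi(-1/2)>0$, where $\Phi$ is the standard normal distribution function.

**Sufficient conditions.** Let $\gamma_N$ be the smallest nonzero number among $|\Lambda_{ii}-d_k|$ and $|\Lambda_{ii}-d_{p-k+1}|$ for $1\le i\le p$, with $\gamma_N=\infty$ if there is none. Assume the following.

- (B1) We have $p\ge2$ and $\log p=o(N)$, and there is a fixed $K$ with $E\exp(\bar g_i(x)^2/K)\le2$ for all $i$.
- (B2) With probability tending to one, $\max_i|g_i(x)-\bar g_i(x)|\le r_NL_N(x)$ for all $x$. Here $r_N$ and $L_N$ are nonrandom, $r_N\to0$, and $\sup_NE[L_N(x)^2]<\infty$.
- (B3) $\sqrt{\log p/N}+r_N=o(\gamma_N)$.

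The first two conditions play the role of RKP's regularity assumptions (A1)–(A5), and the third replaces (A6).

**Proposition 2.** *Under (B1)–(B3), with probability tending to one, Gradient-Laplace returns a top set and Subnet Diagonal returns a bottom set. On that event, Theorem 2 applies to the selected sets.*

*Proof.* We use Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8). It provides an absolute constant $c_0>0$ such that, for i.i.d. variables with $E\exp(|X_n|/K)\le2$ and for $0\le t\le K$,

$$
P\Big(\Big|\frac1N\sum_{n=1}^NX_n-EX_1\Big|\ge t\Big)\le2\exp(-c_0Nt^2/K^2).
$$

Put $s_i=N^{-1}\sum_n\bar g_i(x_n)^2$. By (B1) and a union bound, $\max_i|s_i-\Lambda_{ii}|=O_P(\sqrt{\log p/N})$. Condition (B1) also gives $\Lambda_{ii}\le K$, so $\max_i s_i=O_P(1)$. On the event in (B2), the triangle inequality in $\mathbb R^N$ and Markov's inequality give

$$
\max_i\big|\sqrt{\tilde g_i}-\sqrt{s_i}\big|\le r_N\Big(\frac1N\sum_{n=1}^NL_N(x_n)^2\Big)^{1/2}=O_P(r_N).
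$$

Hence $\max_i|\tilde g_i-\Lambda_{ii}|=O_P(\sqrt{\log p/N}+r_N)$. By (B3), this maximum is below $\gamma_N/2$ with probability tending to one.

On that event, the scores rank the indices with $\Lambda_{ii}>d_k$ first, those with $\Lambda_{ii}=d_k$ next, and the others last. The $k$ largest scores therefore form a top set. The same argument at the threshold $d_{p-k+1}$ shows that the $k$ smallest form a bottom set. $\square$
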